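# Finiteness and size of Hoffman constants for semi-infinite constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hoffman constant, uniform in the right-hand side, of a continuous semi-infinite system of linear inequalities in $\mathbb R^n$. It is finite exactly when the index set splits into finitely many open pieces that determine all positive dependences among the normals. Otherwise, for any prescribed gauge, some right-hand side has no local error bound with that gauge. If the normals lie in the unit ball and their convex hull contains the ball of radius $\rho>0$ about the origin, we show that the constant is at least $\exp(\rho^6n/375-1/3)$. Thus a dimension-free stable error bound at the zero right-hand side forces exponentially large constants at others. Finally, normals in the unit ball can always be approximated within $\varepsilon\le1/6$ so that the constant is at most $(4\sqrt n/\varepsilon)^n$, and the exponent $n$ of $1/\varepsilon$ is optimal in the worst case. An explicit example shows that no polynomial bound of this kind holds even for finite systems.

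**Mathematics Subject Classification:** 90C34, 90C31, 49J53, 52A20

**Key words:** error bounds, Hoffman constants, semi-infinite systems, regularization

## 1 Introduction

Let $T$ be a nonempty compact metric space, $a\in C(T,\mathbb R^n)$ and $b\in C(T,\mathbb R)$. Consider the system

$$\langle a(t),x\rangle\le b(t)\quad\text{for all }t\in T,\tag{1}$$

with solution set $S_{a,b}$, and put $f_{a,b}(x):=\max_{t\in T}(\langle a(t),x\rangle-b(t))$. The space $\mathbb R^n$ is Euclidean, $B$ is its closed unit ball, and $\|a\|:=\max_t\|a(t)\|$. The *Hoffman constant* $H(a)$ is the least $c\in[0,+\infty]$ such that

$$d(x,S_{a,b})\le c\,[f_{a,b}(x)]_+\quad\text{for all }x\text{ and all }b\text{ with }S_{a,b}\ne\emptyset.\tag{2}$$

We call $a$ *stable* if $H$ is bounded on a neighborhood of $a$.

Hoffman [9] proved that $H(a)<\infty$ when $T$ is finite. Perturbations of the matrix were studied by Luo & Tseng [12] and Azé & Corvellec [1]. Ngai, Kruger & Théra [13] took up semi-infinite systems and obtained two kinds of stability criteria.

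- For a fixed right-hand side, the local error bound of a convex inequality $f\le0$ at a zero $\bar x$ of $f$ is stable exactly when $0\notin\operatorname{Bdry}\partial f(\bar x)$. The distance from $0$ to this boundary is the radius of stability [11].
- For varying right-hand sides, $a$ is stable exactly when $0\notin\operatorname{Bdry}\operatorname{co}a(J)$ for all compact $J\subseteq T$.

Primal criteria are given in [17], and formulas for $H(a)$ in [5, 14]. These results test a given system. They do not say which semi-infinite systems pass the test, how the two kinds of stability are related, or how far a bad constant can be improved by changing the data. We address these three questions.

The first is answered by Theorem 3: a system has error bounds for all right-hand sides only when its positive dependences are those of a finite system. For connected $T$, this means that $a=0$ or that all normals lie in an open half-space.

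Our main estimate concerns the second question. For a nonempty compact set $X\subset\mathbb R^n$, set

$$\rho(X):=\min_{\|u\|=1}\ \max_{z\in X}\ \langle z,u\rangle .$$

If $\rho:=\rho(a(T))>0$, then $\rho=d(0,\operatorname{Bdry}\partial f_{a,0}(0))$. The system with $b=0$ then has an error bound with constant $1/\rho$ and radius of stability $\rho$. Theorem 8 shows that, when $\|a\|\le1$, this good behavior implies

$$H(a)\ge\exp(\rho^6n/375-1/3).$$

No symmetry or general position is assumed. For fixed $\rho<1$, the order of the exponent is optimal up to a factor $\log n$.

The closest earlier work is the theorem of Dadush, Eisenbrand, Pinchasi, Rothvoss & Singer [6], which bounds the number of non-collinear vectors in terms of their circuit imbalance. Combined with a count of spherical caps, it gives a lower bound $e^{\rho^2n/2}/\operatorname{poly}(n)$ in the symmetric case $a(T)=-a(T)$. For general inequalities there is no such counting bound, since a system with a small Hoffman constant can have infinitely many distinct normal directions. Exponential imbalance of one particular polyhedral approximation is proved in [3].

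As for the third question, several condition numbers can be made polynomial in the size of the problem and in $1/\varepsilon$ by an $\varepsilon$-perturbation. Examples are Renegar's condition number [7] and the eigenvector condition number [2]. For semi-infinite systems we show that the best attainable Hoffman constant has worst-case order exactly $\varepsilon^{-n}$, for fixed $n$ (Theorem 12). We also give explicit finite systems of polynomial size all of whose small perturbations have superpolynomial constants (Corollary 14).

Two estimates fall short of being sharp. The best power of $\rho$ in Theorem 8 is located only between $2$ and $6$, and the lower bound in Corollary 14 is quasi-polynomial, not exponential.

Section 2 treats finiteness and stability. Section 3 proves the exponential lower bound. Section 4 deals with regularization.

## 2 Finiteness and stability of Hoffman constants

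For $X\subseteq\mathbb R^n$, put

$$\sigma(X):=\inf\{d(0,\operatorname{co}Y):\ Y\subseteq X\text{ finite and nonempty},\ 0\notin\operatorname{co}Y\},$$

with $\inf\emptyset=+\infty$. This number is unchanged when $X$ is replaced by its closure. We write $\sigma(a):=\sigma(a(T))$ and

$$s(a):=\min\{d(0,\operatorname{co}\{a(t_1),\dots,a(t_n)\}):\ t_1,\dots,t_n\in T\}.$$

We start from the following known facts.

**Theorem 1** *(i)* ([5, Theorem 5]; see also [13, Section 4]) $H(a)=1/\sigma(a)$.

*(ii)* ([13, Theorem 9]) *The mapping $a$ is stable if and only if $s(a)>0$. In that case $\sigma(a)=s(a)$.*

The cited statements use compact subsets of $T$, and Carathéodory's theorem reduces them to the form above. Part (ii) can also be read off from (i). A boundary point of a polytope is a convex combination of at most $n$ of its vertices, so $s(a)>0$ implies $\sigma(a)=s(a)$; moreover, $s$ is $1$-Lipschitz. If $s(a)=0$, an arbitrarily small translation moves the hull of some $n$ normals slightly off the origin.

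Our lower bounds also apply to nonlinear systems. Let $G\in C(T\times\mathbb R^n,\mathbb R)$, with each $g_t:=G(t,\cdot)$ convex. Define $H(G)$ as in (2) for the systems $g_t(x)\le b(t)$, $t\in T$.

**Lemma 2** *If $g_t$ is differentiable at $\bar x$ for all $t\in T_0\subseteq T$, then*

$$H(G)\ge1/\sigma(\{\nabla g_t(\bar x):t\in T_0\}).$$

**Proof.** Let $J\subseteq T_0$ be finite, and suppose that the least-norm point $z=\sum_{t\in J}\lambda_t\nabla g_t(\bar x)$ of the convex hull of the corresponding gradients is nonzero. Then $\langle\nabla g_t(\bar x),z\rangle>0$ on $J$. Hence there are $y\in\mathbb R^n$ and $r>0$ with $g_t(y)\le g_t(\bar x)-2r$ for $t\in J$. Put

$$b(t):=\max\{g_t(\bar x)-r,\ g_t(y)+r\}.$$

The point $y$ is strictly feasible, and $\bar x$ violates each constraint by at most $r$. Since $b(t)=g_t(\bar x)-r$ on $J$, every feasible $x$ satisfies

$$\langle z,x-\bar x\rangle\le\sum_{t\in J}\lambda_t(g_t(x)-g_t(\bar x))\le-r.$$

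Thus $\|x-\bar x\|\ge r/\|z\|$, and $H(G)\ge1/\|z\|$. □

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$.

**Theorem 3** *The following statements are equivalent:*

*(i). $H(a)<\infty$;*

*(ii). there is a gauge $\varphi$ such that, for every $b\in C(T,\mathbb R)$ and every $\bar x\in S_{a,b}$, one has $\varphi(d(x,S_{a,b}))\le c[f_{a,b}(x)]_+$ for some $c>0$ and all $x$ near $\bar x$;*

*(iii). there is a partition of $T$ into finitely many open sets $T_1,\dots,T_N$ such that, for finite $J\subseteq T$, the relation $0\in\operatorname{co}a(J)$ depends only on which of the $T_i$ are met by $J$.*

**Proof.** The implication (i) ⇒ (ii) holds with $\varphi(s)=s$.

(ii) ⇒ (i). Suppose that $\sigma(a)=0$, and let $\varphi$ be any gauge. There are finite sets $J_k$ such that the least-norm point of $\operatorname{co}a(J_k)$ is $\delta_ku_k$, where $\|u_k\|=1$ and $0<\delta_k\to0$. After discarding indices of zero weight, we have $\langle a(t),u_k\rangle=\delta_k$ on $J_k$.

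Pass to a subsequence along which $a(J_k)$ converges in the Hausdorff metric. Then there are positive numbers $\eta_k\to0$ with

$$\langle a(t),u_k\rangle\le\eta_k\quad\text{for all }t\in J_l,\ l\ge k.\tag{3}$$

This property is inherited by subsequences. We may therefore select the terms one at a time so that, with $s_1:=1$ and $s_{k+1}:=s_k\delta_k/(2\|a\|)\le s_k/2$,

$$s_k\eta_k\le\varphi(s_k/2)/k.$$

Define

$$b(t):=\sup_k\ s_k\,[\langle a(t),u_k\rangle-\eta_k]_+ .$$

The terms tend to zero uniformly, so $b$ is continuous. Also $0\in S_{a,b}$, and the points $x_k:=s_ku_k\to0$ satisfy $f_{a,b}(x_k)\le s_k\eta_k$.

On $J_k$, the first $k$ terms in the definition of $b$ vanish by (3), and the others are at most $s_{k+1}\|a\|=s_k\delta_k/2$. As $\delta_ku_k\in\operatorname{co}a(J_k)$, every $y\in S_{a,b}$ satisfies $\langle u_k,y\rangle\le s_k/2$. Consequently

$$\varphi(d(x_k,S_{a,b}))\ge\varphi(s_k/2)\ge k\,[f_{a,b}(x_k)]_+ .$$

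The left side is positive, so (ii) fails at $\bar x=0$.

(i) ⇒ (iii). Call $t$ and $t'$ neighbors if $\|a(t)-a(t')\|<\sigma(a)$. Let the $T_i$ be the classes of the equivalence relation generated by this one. They are open, hence finite in number.

Suppose that $0\in\operatorname{co}\{a(t_1),\dots,a(t_p)\}$, and replace one $t_j$ by a neighbor. The new hull is at distance less than $\sigma(a)$ from the origin, so it contains the origin. If $J$ and $J'$ meet the same classes, finitely many such replacements move all points of $J$ into $J'$. This proves (iii).

(iii) ⇒ (i). By Carathéodory's theorem, $\sigma(a)$ is the infimum of the continuous function $d(0,\operatorname{co}\{a(t_0),\dots,a(t_n)\})$ over the subset of $T^{n+1}$ where it is positive. By (iii), that subset is a finite union of products of the compact sets $T_i$. Hence $\sigma(a)>0$. □

**Corollary 4** *(i) If $T$ is connected, then $H(a)<\infty$ if and only if $a=0$ or $0\notin\operatorname{co}a(T)$.*

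*(ii) If $T$ is totally disconnected, the stable mappings are dense in $C(T,\mathbb R^n)$. Otherwise $H=+\infty$ on a nonempty open subset of $C(T,\mathbb R^n)$.*

**Proof.** Part (i) is Theorem 3(iii) with $N=1$.

If $T$ is totally disconnected, the locally constant mappings are dense. Their finitely many values can be moved slightly so that any $n$ or fewer are linearly independent. Then $s(a)>0$.

Otherwise, $T$ has an infinite connected subset $C$. By Tietze's theorem there is an $a$ such that $a(C)$ contains $\pm e_1,\dots,\pm e_n$. For $a'$ near $a$, we have $0\in\operatorname{Int}\operatorname{co}a'(C)$. If $H(a')$ were finite, $C$ would lie in one piece of the partition. This would force $a'=0$ on $C$, a contradiction. □

**Remark 5** Suppose that $a$ is stable and $0\in\operatorname{co}a(T)$. Choose one point $t_i$ in each nonempty piece $T_i$. Every vertex of

$$\Big\{\lambda\ge0:\ \sum_i\lambda_ia(t_i)=0,\ \sum_i\lambda_i=1\Big\}$$

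has exactly $n+1$ positive coordinates. This polytope is therefore simple, and by Theorem 3 its combinatorial type does not depend on the $t_i$. For finite configurations, this is the correspondence given by Gale duality; the same condition on the vectors appears in [4].

## 3 Hoffman constants and the radius of stability

In Lemmas 6 and 7, $X\subseteq B$ is compact, $\rho:=\rho(X)>0$ and $\sigma:=\sigma(X)>0$. Note that $\rho\le1$ and $\sigma\le1$.

We use the basic step of von Neumann's algorithm (see [8]). If $\tau>0$, $\|x\|\le1$ and $\langle x,r\rangle\le-\tau\|r\|$, then

$$\big\|r+\tau\|r\|x\big\|^2\le(1-\tau^2)\|r\|^2.\tag{4}$$

Repeating this step produces very short nonnegative combinations of points of $X$. This alone does not bound $\sigma$, because the hull of the points used may contain the origin. The next two lemmas let us factor out such exact dependences.

Call a linear subspace *positive* if it is generated, as a convex cone, by finitely many points of $X$. The subspace $\{0\}$ is positive, and so is the sum of two positive subspaces. Part (i) below is a form of conformal decomposition [15].

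**Lemma 6** *(i) Let $Y\subseteq X$ be finite, $\lambda\in\mathbb R_+^Y$ and $z=\sum_y\lambda_yy$. Then $\lambda=\lambda'+\lambda''$, where*

$$\lambda',\lambda''\ge0,\qquad\sum_y\lambda'_yy=0,\qquad\sum_y\lambda''_y\le\|z\|/\sigma.$$

*(ii) Let $F$ be a positive subspace and $P$ the orthogonal projection onto $F^\perp$. If $y_0,\dots,y_k\in X$ are linearly independent modulo $F$ and $\lambda_i\ge0$, then $\|P\sum_i\lambda_iy_i\|\ge\sigma\sum_i\lambda_i$.*

**Proof.** (i) Choose $\lambda'$ maximizing $\sum_y\lambda'_y$ subject to $0\le\lambda'\le\lambda$ and $\sum_y\lambda'_yy=0$. By maximality, the origin is not in the convex hull of the support of $\lambda'':=\lambda-\lambda'$. Hence $\|z\|\ge\sigma\sum_y\lambda''_y$.

(ii) The vector $z:=P\sum_i\lambda_iy_i$ equals $\sum_i\lambda_iy_i$ plus a nonnegative combination of the generators of $F$. Apply (i) to this representation. Independence modulo $F$ forces $\lambda'$ to vanish at every $y_i$. Thus $\sum_i\lambda_i\le\|z\|/\sigma$. □

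**Lemma 7** *Every nonempty finite set $Y\subseteq X$ lies in a positive subspace of dimension at most*

$$|Y|+1+2\rho^{-2}\log(|Y|/\sigma).$$

**Proof.** Start from $z_0:=\sum_{y\in Y}y$. As long as $\|z_i\|\ge\sigma$, choose $x_i\in X$ with $\langle x_i,z_i\rangle\le-\rho\|z_i\|$, and set $z_{i+1}:=z_i+\rho\|z_i\|x_i$. By (4), $\|z_i\|\le|Y|e^{-i\rho^2/2}$. The process therefore stops after $\ell\le1+2\rho^{-2}\log(|Y|/\sigma)$ steps.

The vector $z_\ell$ has norm less than $\sigma$. It is a nonnegative combination of at most $|Y|+\ell$ points of $X$, with coefficients at least $1$ on $Y$. In the splitting of Lemma 6(i) we have $\sum\lambda''_y<1$, so $\lambda'$ is positive on $Y$. The support of $\lambda'$ carries a strictly positive linear dependence. Hence the cone it generates is a subspace, and this subspace contains $Y$. □

**Theorem 8** *Let $X\subseteq B$ be compact with $\rho:=\rho(X)>0$. Then*

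$$\frac1{\sigma(X)}\ge\exp\Big(\frac{\rho^6n}{375}-\frac13\Big).\tag{5}$$

*If $X=a(T)$ and $a$ is stable, then also $\sigma(X)\le(1-\rho^2)^{(n-1)/2}$.*

**Proof.** We may assume that $\sigma:=\sigma(X)>0$. Put $h:=\log(1/\sigma)\ge0$ and $M:=\lceil4/\rho^2\rceil$, so that $4\le M\le5/\rho^2$.

*Claim. For every positive subspace $F\neq\mathbb R^n$, there are a positive subspace $F'\supseteq F$ and a unit vector $u\in F'\cap F^\perp$ such that*

$$\dim F'\le\dim F+(3h+1)M^2\qquad\text{and}\qquad\langle x,u\rangle\le1/M\quad\text{for all }x\in X\setminus F'.$$

Let $P$ be the orthogonal projection onto $F^\perp$. Since $X$ spans $\mathbb R^n$, we can choose $y_0\in X\setminus F$. Set $r_0:=Py_0$.

Suppose that $y_0,\dots,y_k\in X$ are linearly independent modulo $F$, and that $r_k=P(y_0+\sum_{i=1}^k\lambda_iy_i)$ with $\lambda_i>0$. By Lemma 6(ii), $\|r_k\|\ge\sigma$. Put $V_k:=F+\operatorname{span}\{y_0,\dots,y_k\}$. If there is a point $y_{k+1}\in X\setminus V_k$ with $\langle y_{k+1},r_k\rangle<-\|r_k\|/M$, continue with

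$$r_{k+1}:=r_k+\frac{\|r_k\|}{M}Py_{k+1}.$$

By (4), $\sigma\le\|r_k\|\le e^{-k/(2M^2)}$. The construction thus stops at some $k\le2hM^2$. At that point, $u:=-r_k/\|r_k\|$ belongs to $V_k\cap F^\perp$, and $\langle x,u\rangle\le1/M$ for all $x\in X\setminus V_k$.

Apply Lemma 7 to $Y:=\{y_0,\dots,y_k\}$, and let $F'$ be the sum of $F$ and the resulting subspace. Then $F'$ is positive and contains $V_k$. We have $2\rho^{-2}\le M/2$ and

$$\log|Y|\le\log\big((2h+1)M^2\big)\le2h+M.$$

Since $M\ge4$, it follows that

$$\dim F'-\dim F\le2hM^2+2+\frac M2(3h+M)\le(3h+1)M^2.$$

This proves the claim.

Assume now that $(3h+1)M^3\le n$. Starting from $F_0:=\{0\}$, we can apply the claim $M$ times. This gives subspaces $F_0\subset F_1\subset\dots\subset F_M$ and orthonormal vectors $u_j\in F_j\cap F_{j-1}^\perp$.

Take $x\in X$, and let $i$ be the least index with $x\in F_i$, or $i=M+1$ if there is none. Then $\langle x,u_j\rangle$ is at most $1/M$ for $j<i$, at most $1$ for $j=i$, and zero for $j>i$. Hence

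$$\langle x,u_1+\dots+u_M\rangle<2\quad\text{for all }x\in X.$$

But by the definition of $\rho$, the maximum of the left side over $X$ is at least $\rho\sqrt M\ge2$. This contradiction shows that

$$n<(3h+1)M^3\le125(3h+1)\rho^{-6},$$

which gives (5).

For the last assertion, start from any point of $X$ and apply (4) $n-1$ times with $\tau=\rho$. The result has norm at most $(1-\rho^2)^{(n-1)/2}$. It is a nonnegative combination of at most $n$ points of $X$, with total weight at least $1$. This bounds $s(a)$, which equals $\sigma(a)$ by Theorem 1(ii). □

**Corollary 9** *Let $G$ be a convex system as in Section 2, and let $g:=\max_tg_t$ satisfy $g(\bar x)=0$. Suppose that $g_t$ is differentiable at $\bar x$, with $\|\nabla g_t(\bar x)\|\le1$, whenever $g_t(\bar x)=0$. If $\rho B\subseteq\partial g(\bar x)$ with $\rho>0$, then*

$$H(G)\ge\exp(\rho^6n/375-1/3).$$

**Proof.** The set $\partial g(\bar x)$ is the convex hull of the active gradients [13, formula (8)]. Apply Lemma 2, and then Theorem 8 to the closure of the set of these gradients. □

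**Remark 10** Differentiability cannot be dropped: the single function $g(x)=\|x\|$ has $\partial g(0)=B$ and Hoffman constant $1$.

A linear change of variables does not remove the exponential growth. Let $X$ be as in Theorem 8 and let $Q$ be invertible. Then $\sigma(QX)\le\|Q\|\sigma(X)$ and $\rho\|Q\|\le\max_{x\in X}\|Qx\|$. Therefore

$$\frac{\max_{x\in X}\|Qx\|}{\sigma(QX)}\ge\frac{\rho}{\sigma(X)}.$$

## 4 Application to the regularization of semi-infinite linear constraint systems

Let $d_H$ denote the Hausdorff distance. For a nonempty compact set $X\subset\mathbb R^n$, put

$$R(X,\varepsilon):=\inf\{1/\sigma(Y):\ Y\text{ compact},\ d_H(X,Y)\le\varepsilon\}.$$

When $X=a(T)$, this is a lower bound for the Hoffman constant of each of the following:

- any $a'$ with $\|a'-a\|\le\varepsilon$;
- any finite system whose set of normals is within Hausdorff distance $\varepsilon$ of $X$;
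- any convex system $G$ with $\sup_t\operatorname{Lip}(g_t-\langle a(t),\cdot\rangle)\le\varepsilon$.

The last perturbations are of the type considered in [13, Theorem 8]. To obtain the bound for them, take a countable dense set $T_0\subseteq T$ and a point $\bar x$ at which all $g_t$, $t\in T_0$, are differentiable. Then $\|\nabla g_t(\bar x)-a(t)\|\le\varepsilon$ on $T_0$, and Lemma 2 applies.

In high dimension, $R(X,\varepsilon)$ changes abruptly at the radius of stability.

**Theorem 11** *Let $X\subseteq B$ be compact with $\rho:=\rho(X)>0$. Then*

$$R(X,\varepsilon)\ge\frac13\exp\frac{(\rho-\varepsilon)^6n}{24000}\quad\text{if }0\le\varepsilon<\rho,\qquad R(X,\varepsilon)\le\frac1{\varepsilon-\rho}\quad\text{if }\varepsilon>\rho.$$

**Proof.** Let $d_H(X,Y)\le\varepsilon<\rho$. Then $Y/2\subseteq B$, $\rho(Y/2)\ge(\rho-\varepsilon)/2$ and $\sigma(Y)=2\sigma(Y/2)$. Theorem 8 gives the first inequality.

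For the second, let $u$ attain the minimum that defines $\rho(X)$, and take $Y:=X-\varepsilon u$. Every $z\in\operatorname{co}Y$ satisfies $\langle z,u\rangle\le\rho-\varepsilon$, so $\|z\|\ge\varepsilon-\rho$. □

We next determine the worst-case rate as $\varepsilon\to0$. The upper bound is the classical subdeterminant estimate (see [16]). The lower bound shows that no other way of choosing the normals improves its exponent.

**Theorem 12** *Let $0<\varepsilon\le1/6$. Every nonempty compact set $X\subseteq B$ satisfies*

$$R(X,\varepsilon)\le(4\sqrt n/\varepsilon)^n,$$

*and this bound is achieved with a finite set of normals. On the other hand,*

$$R(B,\varepsilon)\ge(6\varepsilon)^{-n}.$$

**Proof.** Let $\eta:=\varepsilon/\sqrt n$, and let $Y$ consist of the points of $\eta\mathbb Z^n$ within distance $\varepsilon$ of $X$. Then $d_H(X,Y)\le\varepsilon$ and $Y\subseteq2B$.

Consider a subset of $Y$ whose convex hull misses the origin. Its least-norm point $z$ is a convex combination, with positive weights, of affinely independent points $z_1,\dots,z_k\in Y$. It is then also the least-norm point of their affine hull, so the $z_i$ are linearly independent. Writing $\operatorname{vol}$ for the volume of the parallelepiped spanned, we get

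$$\|z\|=\frac{\operatorname{vol}_k(z_1,\dots,z_k)}{\operatorname{vol}_{k-1}(z_2-z_1,\dots,z_k-z_1)}\ge\frac{\eta^k}{4^{k-1}}\ge\Big(\frac\eta4\Big)^n.$$

Here we used that the Gram determinant of the $z_i$ is a positive integer multiple of $\eta^{2k}$.

For the lower bound, let $d_H(B,Y)\le\varepsilon$. Choose $y_1\in Y$ within $\varepsilon$ of a point of norm $2\varepsilon$, and put $r_1:=y_1$. Then $0<\|r_1\|\le3\varepsilon$.

Suppose that $k<n$, that $y_1,\dots,y_k\in Y$ are linearly independent, and that $r_k=y_1+\sum_{i=2}^k\lambda_iy_i$ with $\lambda_i>0$. Take a unit vector $e$ orthogonal to $y_1,\dots,y_k$, and choose $y_{k+1}\in Y$ within $\varepsilon$ of the point

$$-\frac{r_k}{2\|r_k\|}+2\varepsilon e\in B.$$

Then $\langle y_{k+1},e\rangle\ge\varepsilon$, so linear independence is preserved. The vector $r_{k+1}:=r_k+2\|r_k\|y_{k+1}$ has norm at most $6\varepsilon\|r_k\|$.

Finally, $r_n$ is a nonnegative combination of linearly independent points of $Y$, with total weight at least $1$. Hence $\sigma(Y)\le\|r_n\|\le(6\varepsilon)^n$. □

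The upper bound also shows how far Theorem 8 could be improved. Let $k$ divide $n$, and take the finite set constructed above for the unit ball of $\mathbb R^k$ with $\varepsilon=1/6$. Place a copy of it in each of $n/k$ orthogonal coordinate subspaces. The union $X$ satisfies

$$X\subseteq\tfrac76B,\qquad\rho(X)\ge\tfrac56\sqrt{k/n},\qquad1/\sigma(X)\le\sqrt{n/k}\,(24\sqrt k)^k.$$

Taking $k=1$, we see that the power $6$ in (5) cannot be replaced by a power below $2$, whatever the constants. Moreover, for any fixed $\rho<1$, Theorem 12 gives after scaling sets $X\subseteq B$ with $\rho(X)\ge\rho$ and $\log(1/\sigma(X))=O(n\log n)$.

Approximating $B$ takes exponentially many normals. Our last theorem shows that the exponent of $1/\varepsilon$ grows with $n$ even for one-dimensional index sets. The halving scheme in its proof is similar in spirit to the differencing method of Karmarkar & Karp [10].

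Let $n=2^L$ with $L\ge1$. Split the coordinates into the blocks

$$P_l:=\{2^{L-l}+1,\dots,2^{L-l+1}\}\quad(1\le l\le L),\qquad P_{L+1}:=\{1\}.$$

For $p\in P_l$ with $l\le L$, put $q(p):=p-2^{L-l}$. Thus $q$ maps $P_l$ bijectively onto $P_{l+1}\cup\dots\cup P_{L+1}$. Write $\mathbf 1_P$ for the indicator vector of $P$, and set

$$X_n:=\{n^{-1}\mathbf 1_{P_1}\}\cup\{-e_p+c\,e_{q(p)}:\ 2\le p\le n,\ |c|\le1/4\}.$$

This set consists of one point and $n-1$ segments.

**Theorem 13** *If $n=2^L$ and $0<\varepsilon\le n^{-3/2}/256$, then*

$$R(X_n,\varepsilon)\ge(16n^{3/2}\varepsilon)^{-\log_2n}.$$

**Proof.** Let $d_H(X_n,Y)\le\varepsilon$. Put

$$\gamma:=\varepsilon\sqrt n,\qquad\eta:=16n\gamma\le1/16,\qquad s_l:=\eta^{l-1}/n.$$

Every point of $X_n$ is within $\ell_1$-distance $\gamma$ of $Y$. Let $Q_l:=P_1\cup\dots\cup P_l$, with $Q_0:=\emptyset$, and choose $y_0\in Y$ with $\|y_0-s_1\mathbf 1_{P_1}\|_1\le\gamma$.

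For $l=0,\dots,L$, we construct points $y_p\in Y$ and coefficients $\lambda_p$, $p\in Q_l$, such that $\|y_p+e_p\|_1\le1/2$ and the vector $r:=y_0+\sum_{p\in Q_l}\lambda_py_p$ satisfies

$$r=0\ \text{ on }Q_l,\qquad\|r-s_{l+1}\mathbf 1_{P_{l+1}}\|_1\le s_{l+1}/8.\tag{6}$$

For $l=0$, this holds because $\gamma\le s_1/8$.

Suppose that (6) holds for some $l<L$. Write $s:=s_{l+1}$ and $s':=s_{l+2}=\eta s$. For $p\in P_{l+1}$, put $\lambda_p:=r_p\in[7s/8,\,9s/8]$, and define $c_p$ by

$$r_{q(p)}+\lambda_pc_p=s'\,(\mathbf 1_{P_{l+2}})_{q(p)}.$$

Since $|r_{q(p)}|\le s/8$, we have $|c_p|\le3/14$. Choose $y_p\in Y$ within $\ell_1$-distance $\gamma$ of $-e_p+c_pe_{q(p)}$. Then $\|y_p+e_p\|_1\le1/2$, and

$$r+\sum_{p\in P_{l+1}}\lambda_py_p=s'\mathbf 1_{P_{l+2}}+w,\qquad\|w\|_1\le ns\gamma=s'/16.$$

It remains to cancel $w$ on $Q_{l+1}$. The mapping

$$\mu\longmapsto\Big(w+\sum_{p\in Q_{l+1}}\mu_p(y_p+e_p)\Big)\Big|_{Q_{l+1}}$$

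is a contraction of ratio $1/2$ for the $\ell_1$-norm on $\mathbb R^{Q_{l+1}}$. Its fixed point satisfies $\|\mu\|_1\le2\|w\|_1\le s'/8$. The vector $w+\sum_p\mu_py_p$ vanishes on $Q_{l+1}$, and its $\ell_1$-norm is at most $\|w\|_1+\|\mu\|_1/2\le s'/8$. Replacing each $\lambda_p$ by $\lambda_p+\mu_p$ gives (6) for $l+1$.

A coefficient with index in $P_j$ starts at a value at least $7s_j/8$. It is changed in total by at most $\sum_{i>j}s_i/8<s_j/8$. All final coefficients are therefore positive.

For $l=L$, (6) says that $r$ is a nonzero multiple of $e_1$, with $\|r\|\le9s_{L+1}/8\le\eta^L$. The restrictions of $y_2,\dots,y_n$ to $Q_L=\{2,\dots,n\}$ are linearly independent, because $\|y_p+e_p\|_1\le1/2$. Since $r\ne0$ vanishes on $Q_L$, the vectors $y_0,y_2,\dots,y_n$ are linearly independent. The vector $r$ is a positive combination of them with total weight at least $1$. Hence $\sigma(Y)\le\eta^L$. □

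**Corollary 14** *For each $n=2^L\ge2^{18}$, there is an explicit system of at most $n^3$ linear inequalities in $\mathbb R^n$, with normals of length at most $2$, such that every system obtained by moving each normal by at most $n^{-2}$ has Hoffman constant at least*

$$(\sqrt n/32)^{\log_2n}.$$

*Consequently, no polynomial in $m$, $n$ and $1/\varepsilon$ bounds the least Hoffman constant attainable by an $\varepsilon$-perturbation of $m$ normals in the unit ball of $\mathbb R^n$.*

**Proof.** In the definition of $X_n$, restrict $c$ to the integer multiples of $n^{-2}$. This leaves at most $n^3$ normals. After the perturbation, they form a set within Hausdorff distance $2n^{-2}$ of $X_n$. Apply Theorem 13 with $\varepsilon=2n^{-2}$. The last assertion follows after dividing all normals by $2$. □
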